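# What Wasserstein Distributionally Robust Optimization Regularizes on Rich Loss Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed regular loss, Wasserstein distributionally robust optimization (DRO) acts as a penalty on the gradient at the data points. A flexible model can make this penalty vanish without changing its fitted values. We determine what Wasserstein DRO penalizes in that case, by computing the Γ-limit of the data-driven $p$-Wasserstein regularizer for every $p\in(1,\infty)$, every dimension $d$, and every vanishing radius $\rho_n$. The limit is the gradient norm exactly when $\rho_n\gg n^{-1/d}$. For $\rho_n\ll n^{-1/d}$ the regularizer has a smaller order, and its limit is the Lipschitz constant for the Fermat distance of first-passage percolation. At the critical scale the limit is an Orlicz seminorm that connects the two. As applications, we obtain sharp asymptotics for the Wasserstein distance between a sample and its reweightings, and the limit of Wasserstein-penalized regression.

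## 1. Introduction

Given the empirical distribution $\mathbb P_n$ of a sample $z_1,\dots,z_n$ and a class $\mathcal F$ of losses, Wasserstein DRO solves

$$\min_{f\in\mathcal F}\ \sup_{\mathbb Q:\,W_p(\mathbb Q,\mathbb P_n)\le\rho}\mathbb E_{\mathbb Q}[f].\tag{P}$$

The excess of the robust loss over $\mathbb E_{\mathbb P_n}[f]$ is the *Wasserstein regularizer* $\mathcal R_n(\rho;f)$. Gao, Chen and Kleywegt [9] proved that, for piecewise smooth classes with uniformly controlled curvature,

$$\mathcal R_n(\rho;f)\approx\rho\,\|\nabla f\|_{\mathbb P_n,q},\qquad 1/p+1/q=1.\tag{V}$$

They call the norm on the right the *variation* of $f$, and they mainly consider the radius $\rho_0/\sqrt n$.

The variation sees only $n$ gradients. If the class is rich enough to flatten a loss around each data point, the variation penalizes nothing. The adversary in (P) can still move mass from one data point to another. So what does Wasserstein DRO regularize when the model is free to defeat (V)?

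We answer this by finding the least asymptotic value of $\mathcal R_n(\rho_n;f_n)$ over all sequences $f_n$ that approach a given shape $f$. Let the data have density $w$ on $[0,1]^d$, and put $\beta=(p-1)/d$.

**(I)** There are three regimes (Theorem 1). In each of them the normalized regularizer is coercive.

| Radius | Effective regularizer | Case of $\rho_n=\rho_0/\sqrt n$ |
|---|---|---|
| $\rho_n n^{1/d}\to\infty$ | $\rho_n\Vert\nabla f\Vert_{\mathbb P,q}$ | $d=1$ |
| $\rho_n n^{1/d}\to a\in(0,\infty)$ | $\rho_n\,\mathcal U_a(f)$, an Orlicz seminorm of $\nabla f$ | $d=2$ |
| $\rho_n n^{1/d}\to0$ | $\mu^{-1}\rho_n^p\,n^{\beta}\,\Vert w^\beta\nabla f\Vert_\infty$ | $d\ge3$ |

Here $\mu$ is the time constant of Euclidean first-passage percolation. The threshold $n^{-1/d}$ has no logarithmic factor.

**(II)** The Young function of $\mathcal U_a$ vanishes exactly on $[0,\mu]$ and grows like the $q$-th power (Proposition 1). For $p=2$ and small radii, curvature of order $n^{1/d}$ is both necessary and sufficient for (V) to lose its regularizing effect (Proposition 2).

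**(III)** We determine which reweightings of the sample lie in the Wasserstein ball (Corollary 1). We also identify the limit of least squares with a Wasserstein penalty (Corollary 2).

### 1.1. Related work

Expansion (V) is due to [9] and Bartl et al. [3]. For higher-order terms see [17, Section 8.2] and [20]. These results fix the loss or control its derivatives. For $p=1$, the link with Lipschitz regularization is classical [17]. That gradient penalties can be evaded by flattening is noted in [22].

The closest result to ours is that of Bungert and Stinson [6]. They prove Γ-convergence of the adversarial regularizer ($p=\infty$) to a weighted perimeter or total variation, for population distributions and for graphs above the connectivity scale. Their limit agrees with the first-order expansion. We treat finite $p$ at all vanishing radii, and our limit differs from that expansion in two of the three regimes.

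Dirichlet energies on Poisson clouds are homogenized in [2, 5]. Transport costs on random graphs are homogenized in [11, 12], under assumptions that exclude Poisson clouds. The Fermat distance arises as the limit of power-weighted shortest paths in [13, 16], building on Howard and Newman [14, 15]. We know of no earlier connection between it and the Wasserstein regularizer.

We borrow the subadditive method of Dal Maso and Modica [7], partitions into good cubes in the spirit of Armstrong and Dario [1], and the discrete-to-continuum viewpoint of García Trillos and Slepčev [10].

Section 2 fixes the setting, Section 3 states the main results, and Section 4 applies them. Section 5 concludes. Proofs are in the appendices.

## 2. The Wasserstein Regularizer

Let $d\ge1$ and $p\in(1,\infty)$, and give $\mathcal Z=[0,1]^d$ the Euclidean metric. The sample $X_n=\{z_1,\dots,z_n\}$ is i.i.d. from a distribution $\mathbb P$ with a continuous density $w>0$ on $\mathcal Z$. Put $h=n^{-1/d}$.

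For $f\in C(\mathcal Z)$, let $\underline{\mathcal R}_n(\rho;f)\le\mathcal R_n(\rho;f)$ be the regularizer obtained when the adversary must keep all mass on $X_n$. Linear programming duality gives

$$\underline{\mathcal R}_n(\rho;f)=\min_{\Lambda\ge0}\Big\{\Lambda\rho^p+\frac1n\sum_i\max_j\big[f(z_j)-f(z_i)-\Lambda|z_j-z_i|^p\big]\Big\}.\tag{1}$$

For a finite set $X\subset\mathbb R^d$ and $u:X\to\mathbb R$, define

$$E(u;X)=\sum_{x\in X}\max_{y\in X}\big[u(y)-u(x)-|y-x|^p\big],\qquad \mathcal E_n(f)=\frac1nE\big(f(h\,\cdot)/h;\,X_n/h\big).$$

At $\Lambda=\lambda h^{1-p}$, the expression in braces in (1) equals

$$h\lambda\big\{(\rho/h)^p+\mathcal E_n(f/\lambda)\big\}.\tag{2}$$

The first lemma shows that $\underline{\mathcal R}_n$ is the least regularizer compatible with given values on the sample.

**Lemma 1 (Interpolation).** *Let $u:X_n\to\mathbb R$, $g\in C(\mathcal Z)$ and $\Lambda\ge0$. There is $f\in C(\mathcal Z)$, equal to $u$ on $X_n$, such that $\mathcal R_n(\rho;f)$ is at most the expression in braces in (1), and*

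$$\|f-g\|_\infty\le\max_{X_n}|u-g|+\max_{z,z'}\{g(z)-g(z')-\Lambda|z-z'|^p\}.$$

The last term tends to zero as $\Lambda\to\infty$.

**Definition 1.** For $f\in L^1(\mathcal Z)$, we write $f_n\to f$ if

$$\inf_{g\in C(\mathcal Z)}\Big\{\|f-g\|_{\mathbb P,1}+\limsup_n\|f_n-g\|_{\mathbb P_n,1}\Big\}=0.\qquad\diamond$$

Suppose $\mathbb P_n\to\mathbb P$ weakly. For continuous $f$, Definition 1 then means $\|f_n-f\|_{\mathbb P_n,1}\to0$. In general it implies $\int_Q\Theta(z,f_n)\,d\mathbb P_n\to\int_Q\Theta(z,f)\,d\mathbb P$ for every cube $Q$ and every continuous $\Theta$ that is uniformly Lipschitz in its second argument. In particular, limits are unique.

**Notation.** We write $\|\cdot\|_{\mathbb Q,r}$ for the $L^r(\mathbb Q)$ norm and $\mathbf e$ for the first coordinate vector. We put $c_p=(p-1)p^{-q}$, so that $\max_{r\ge0}(sr-r^p)=c_ps^q$ for $s\ge0$. A Poisson process of intensity $t$ on $\mathbb R^d$ is denoted by $\Pi_t$, and $\Pi=\Pi_1$.

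## 3. The Effective Regularizer

### 3.1. A Motivating Example

**Example 1.** Prescribe values $u_1,\dots,u_n$, and choose $\Lambda$ with $|u_i-u_j|<\Lambda|z_i-z_j|^p$ for $i\ne j$. The loss

$$f(z)=\min_i\{u_i+\Lambda|z-z_i|^p\}$$

satisfies $f(z_i)=u_i$, $\nabla f(z_i)=0$ and $\mathcal R_n(\rho;f)\le\Lambda\rho^p$. Its variation is zero, whatever the values are. All regularization therefore comes from the term of order $\rho^p$, which is the remainder in [9, Example 1]. Summing the constraints along paths shows that $\Lambda$ is a Lipschitz constant for a shortest-path metric on the sample. ♣

### 3.2. Effective Variation

The *cost* of a path $x_0,\dots,x_m$ is $\sum_k|x_k-x_{k-1}|^p$. Let $T(x,y)$ be the least cost of a path in $\Pi$ joining the points of $\Pi$ nearest to $x$ and to $y$. The shape theorem ([14]; see [15, Theorem 1.4]) gives $\mu=\mu(p,d)\in(0,\infty)$ such that

$$T(0,y)/|y|\to\mu\quad\text{almost surely as }|y|\to\infty.\tag{3}$$

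For $d=1$, (3) is the law of large numbers, with $\mu=\Gamma(1+p)$. For $\Pi_t$ the constant is $t^{-\beta}\mu$.

For an open cube $Q$, a vector $\xi$ and $\theta>0$, consider the cell problem

$$m_\theta(\xi,Q,X)=\min\big\{E(u;X\cap Q):\ |u(x)-\xi\cdot x|\le\theta\operatorname{dist}(x,\partial Q)\text{ on }X\cap Q\big\}.$$

**Proposition 1.** *There is a convex function $H:[0,\infty)\to[0,\infty)$, depending only on $p$ and $d$, with the following properties.*

(I) *For all $\xi$ and $\theta$, $R^{-d}m_\theta(\xi,(0,R)^d,\Pi)\to H(|\xi|)$ in $L^1$ as $R\to\infty$.*

(II) *$H(s)=0$ if and only if $s\le\mu$.*

(III) *$H(s)<c_ps^q$ for $s>0$, and $H(s)/(c_ps^q)\to1$ as $s\to\infty$.*

**Example 2.** For $d=1$, $H(s)=\max_{k\ge0}(ks-L_k)$, where $k$ runs over the integers, $L_0=0$ and $L_k=\Gamma(k+p)/\Gamma(k)$. ♣

**Definition 2 (Effective variation).** Put $H_t(s)=t^{1-p/d}H(t^\beta s)$. For $f\in W^{1,q}(\mathcal Z)$, let $\mathcal E(f)=\int_{\mathcal Z}H_{w(z)}(|\nabla f(z)|)\,dz$ and

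$$\mathcal U_a(f)=\begin{cases}\|\nabla f\|_{\mathbb P,q},&a=\infty,\\[2pt] a^{-1}\inf_{\lambda>0}\lambda\{a^p+\mathcal E(f/\lambda)\},&0<a<\infty,\\[2pt] \mu^{-1}\|w^\beta\nabla f\|_\infty,&a=0.\end{cases}$$

Outside $W^{1,q}(\mathcal Z)$, set $\mathcal E=\mathcal U_a=\infty$. ◇

Thus $\mu\,\mathcal U_0(f)$ is the Lipschitz constant of $f$ for the *Fermat distance* $d_F(x,y)=\inf_\gamma\int_\gamma w^{-\beta}ds$, where $\gamma$ ranges over curves in $\mathcal Z$ from $x$ to $y$.

### 3.3. The Three Regimes

Let $\rho_n>0$ tend to zero, with $a_n:=\rho_nn^{1/d}\to a\in[0,\infty]$. Set

$$s_n=\rho_n\ \text{ if }a>0,\qquad s_n=\rho_n^p\,n^\beta\ \text{ if }a=0.$$

**Theorem 1.** *There are sets $\mathcal T_n\subset\mathcal Z^n$, independent of the radii, with $\mathbb P^{\otimes n}(\mathcal T_n)\to1$, such that the following holds for every sequence or subsequence of samples $X_n\in\mathcal T_n$.*

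(I) *If $f_n\in C(\mathcal Z)$ and both $\mathbb E_{\mathbb P_n}[f_n]$ and $\mathcal R_n(\rho_n;f_n)/s_n$ are bounded, then a subsequence of $f_n$ converges.*

(II) *If $f_n\to f$, then $\liminf_n\mathcal R_n(\rho_n;f_n)/s_n\ge\mathcal U_a(f)$.*

(III) *If $\mathcal U_a(f)<\infty$, there are $f_n\in C(\mathcal Z)$ with $f_n\to f$ and $\mathcal R_n(\rho_n;f_n)/s_n\to\mathcal U_a(f)$. If $f$ is continuous, the convergence can be taken uniform on $\mathcal Z$.*

*For $0<a<\infty$, we have $\mathcal U_a(f)<\mathcal U_\infty(f)$ for every nonconstant $f\in W^{1,q}$, and the supremum of the ratio is one. Hence the limit is a multiple of the variation only when $a=\infty$.*

We call the samples in $\mathcal T_n$ *typical*, and consider only typical samples from now on. The next result locates the boundary between the setting of (V) and ours.

**Proposition 2 (Curvature threshold).** *Let $a=0$.*

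(I) *If $f_n\to f$ uniformly and $\operatorname{Lip}(\nabla f_n)=o(n^{1/d})$, then $\liminf_n\mathcal R_n(\rho_n;f_n)/\rho_n\ge\mathcal U_\infty(f)$.*

(II) *If $p=2$ and $\lambda>\mathcal U_0(f)$, there are $f_n\to f$ uniformly with $\operatorname{Lip}(\nabla f_n)\le4\lambda n^{1/d}$, $\nabla f_n=0$ on $X_n$, and $\mathcal R_n(\rho_n;f_n)\le2\lambda s_n=o(\rho_n)$.*

## 4. Applications

### 4.1. Reweighted Samples

Let $g\in C(\mathcal Z)$ be nonzero with $\mathbb E_{\mathbb P}[g]=0$, and put $g_n=g-\mathbb E_{\mathbb P_n}[g]$. Let $t_n^*$ be the largest $t$ for which $(1+tg_n)\mathbb P_n$ lies in the Wasserstein ball of radius $\rho_n$. The proof below shows that $t_n^*$ is the value of (P) for the class $\{f:\mathbb E_{\mathbb P_n}[f]=0,\ \mathbb E_{\mathbb P_n}[fg_n]=1\}$.

**Corollary 1.** *We have $t_n^*/s_n\to\min\{\mathcal U_a(f):\mathbb E_{\mathbb P}[fg]=1\}$. Moreover, for positive $t_n\to0$,*

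$$W_p^p\big(\mathbb P_n,(1+t_ng_n)\mathbb P_n\big)\sim\begin{cases}t_n^p\,\sup\{\mathbb E_{\mathbb P}[fg]:\|\nabla f\|_{\mathbb P,q}\le1\}^p,&t_nn^{1/d}\to\infty,\\[2pt] \mu\,t_n\,n^{-\beta}\,W_1^F(g_+\mathbb P,\,g_-\mathbb P),&t_nn^{1/d}\to0,\end{cases}$$

*where $W_1^F$ is the optimal transport cost for $d_F$.*

The first line has the form of the familiar linearization for continuous distributions (see [19] for $p=2$). The second has the linear dependence on $t_n$ known for a fixed finite support [21]. Corollary 1 locates the crossover and identifies both constants. For example, when $p=2$ and $d\ge3$, the ball of radius $\rho_0/\sqrt n$ contains these reweightings only up to a size of order $n^{-1+1/d}$.

### 4.2. Penalized Regression

Let $y_i=g(z_i)+\varepsilon_i$, where $g\in C(\mathcal Z)$ and the noise is i.i.d., bounded, centered and independent of the sample. Fix $\gamma>0$.

**Corollary 2.** *Let $\hat f_n$ minimize $\frac1n\sum_i(f(z_i)-y_i)^2+\gamma\,\mathcal R_n(\rho_n;f)/s_n$ over $C(\mathcal Z)$. Then, almost surely in the noise, $\hat f_n$ converges to the unique minimizer of $\|f-g\|_{\mathbb P,2}^2+\gamma\,\mathcal U_a(f)$.*

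If the penalty is replaced by the empirical variation, every minimizer interpolates the noise, by Example 1.

## 5. Conclusion

On rich classes, the Wasserstein regularizer controls the variation when the radius exceeds the spacing of the sample. Below that spacing it controls a density-weighted Lipschitz constant.

Theorem 1 concerns the regularizer itself. In (P), it decides among losses whose empirical means agree to order $s_n$, and it does not assert that (P) is consistent over an unrestricted class. We have not obtained convergence rates or treated $p\in\{1,\infty\}$.

## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* Let $b_i\ge0$ be the $i$-th maximum in (1), computed for $u$. Choose a continuous extension $\tilde u$ of $u$ with $\|\tilde u-g\|_\infty=\max_{X_n}|u-g|$, and put

$$f(z)=\tilde u(z)\wedge\min_i\{u(z_i)+b_i+\Lambda|z-z_i|^p\}.$$

By the definition of $b_i$, we have $f=u$ on $X_n$. Integrating $f(z)-f(z_i)\le b_i+\Lambda|z-z_i|^p$ against a transport plan bounds $\mathcal R_n$. The bound on $f-g$ follows from $f\le\tilde u$ and $b_i\ge0$. □

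## Appendix B: Proofs for Section 3

### B.1. The Cell Problem

The value $m_\theta(\xi,Q,X)$ is convex in $\xi$, nondecreasing in $X$, and lies between $0$ and $c_p|\xi|^q\#(X\cap Q)$.

**Lemma 2.** *Let $X$ be finite and $L\ge0$. Put $r=(L+\theta)^{1/(p-1)}$ and $c=c_p(L+\theta)^q$.*

(I) *Let $g$ be $L$-Lipschitz, and affine with gradient $\xi_k$ on each of finitely many disjoint open cubes $Q_k$. There is $u$ on $X$, equal to $g$ off the cubes and within $\theta\operatorname{dist}(\cdot,\partial Q_k)$ of $g$ on $Q_k$, such that*

$$E(u;X)\le\sum_km_\theta(\xi_k,Q_k,X)+c\,\#X'.$$

*Here $X'$ consists of the points outside the cubes or within distance $r$ of the boundary of their cube.*

(II) *Let $A$ be affine with gradient $\xi$, where $|\xi|\le L$. Given $u$, let $B$ be the set of $y\in X\cap Q$ with $|u(y)-A(y)|>\theta\operatorname{dist}(y,\partial Q)$. Then*

$$m_\theta(\xi,Q,X)\le E(u;X\cap Q)+c\,\#\{x\in X\cap Q:\operatorname{dist}(x,B)<r\}.$$

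*Proof.* The quantity $(L+\theta)|y-x|-|y-x|^p$ is at most $c$, and is nonpositive when $|y-x|\ge r$.

(I) Use the cell minimizer in each cube, shifted by a constant to match $g$. If $x$ and $y$ do not share a cube, the segment from $x$ to $y$ leaves the cube of $x$ before entering that of $y$. Hence $u(y)-u(x)\le(L+\theta)|y-x|$. Such pairs add at most $c$ to the summand at $x$, and add nothing unless $x\in X'$.

(II) Let $\tilde u$ be the median of $u$ and $A\pm\theta\operatorname{dist}(\cdot,\partial Q)$. It is admissible up to a constant, equals $u$ off $B$, and satisfies

$$\tilde u(y)-\tilde u(x)\le\max\{u(y)-u(x),\,(L+\theta)|y-x|\}.$$

So the summand at $x$ increases by at most $c$, and does not increase if $\operatorname{dist}(x,B)\ge r$. □

*Proof of Proposition 1(I).* Put $M(\xi,\theta,R)=R^{-d}m_\theta(\xi,(0,R)^d,\Pi)$ and

$$H(s)=\inf_{|\xi'|=s,\ \theta'>0}\ \liminf_{S\to\infty}\mathbb EM(\xi',\theta',S).$$

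Fix $\xi,\theta,\xi',\theta'$ with $|\xi|=|\xi'|=s$. Apply to the grid of side $S$ an orthogonal map taking $\xi'$ to $\xi$. Keep the grid cubes that lie in $(0,R)^d$ at distance at least $\theta'S/\theta$ from its boundary.

Lemma 2(I), with $\theta'$ and $g(x)=\xi\cdot x$, produces a function admissible for $m_\theta$ on $(0,R)^d$. The cell values are i.i.d. with mean $S^d\,\mathbb EM(\xi',\theta',S)$, and $\mathbb E\#X'\le CR^d/S+o(R^d)$. The law of large numbers gives

$$\limsup_{R\to\infty}\mathbb E\big(M(\xi,\theta,R)-\mathbb EM(\xi',\theta',S)\big)_+\le C/S,$$

with $C$ independent of $S$. Thus $\mathbb E(M(\xi,\theta,R)-H(s))_+\to0$. Since $\liminf_R\mathbb EM(\xi,\theta,R)\ge H(s)$, convergence in $L^1$ follows. Convexity and the bounds $0\le H(s)\le c_ps^q$ pass to the limit. □

Rescaling gives

$$m_\theta(\xi,Q,t^{-1/d}\Pi)=t^{-p/d}m_{t^\beta\theta}(t^\beta\xi,t^{1/d}Q,\Pi).$$

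Hence the limit per unit volume for $\Pi_t$ is $H_t(|\xi|)$.

### B.2. Typical Samples

Fix $\eta\in\{1/2,1/3,\dots\}$. Call a dyadic cube $Q$ *bad* if $|\mathbb P_n(Q)-\mathbb P(Q)|>\eta\,\mathbb P(Q)$. Starting from $\mathcal Z$, split a cube whenever its $2^d$ children have side at least $h$ and none of them is bad.

The unsplit cubes are the *leaves*. They partition $\mathcal Z$, have side at least $h$, and satisfy

$$(1-\eta)\mathbb P(S)\le\mathbb P_n(S)\le2\,\mathbb P(S).\tag{4}$$

Let $S(z)$ be the leaf containing $z$, and $\sigma(z)$ its diameter. For a box $Q$, let $D_n^Q(x,y)$ be $h^{1-p}$ times the least cost of a path from $x$ to $y$ in $X_n\cap Q$.

**Lemma 3.** *There are sets $\mathcal T_n$ of probability tending to one such that every sequence $X_n\in\mathcal T_n$ has the following properties.*

(T1) *$\mathbb P_n\to\mathbb P$ weakly. The sample points are distinct and avoid the faces of dyadic cubes.*

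(T2) *$\limsup_n\int(\sigma/h)^kdz\le C_{\eta,k}$ for all $\eta$ and $k\in\mathbb N$, with deterministic constants.*

(T3) *For each dyadic cube $Q$ and each $\xi$, all limit points of $n^{-1}m_1(\xi,Q/h,X_n/h)$ lie between $|Q|H_{\min_Qw}(|\xi|)$ and $|Q|H_{\max_Qw}(|\xi|)$.*

(T4) *For each box $Q\subset\mathcal Z$ with rational vertices,*

$$\limsup_n\max_{x,y\in X_n\cap Q}\big\{\mu(\max\nolimits_Qw)^{-\beta}|x-y|-D_n^Q(x,y)\big\}\le0.$$

*Proof.* It suffices to derive these properties from countably many statements of the form $(Y_n^j)_+\to0$ in probability. One then takes $Y_n=\sum_j2^{-j}(1\wedge(Y_n^j)_+)$ and $\mathcal T_n=\{Y_n\le\sqrt{\mathbb EY_n}\}$, minus a null set. For (T1) this is standard.

For (T2), let $B_j$ be the total volume of the bad cubes with side in $[2^jh,2^{j+1}h)$. A leaf has side less than $2h$ or has a bad child of side at least $h$. Therefore

$$\int(\sigma/h)^kdz\le C+C\sum_{j\ge0}2^{jk}B_j.$$

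Chernoff's bound gives $\mathbb EB_j\le2\exp(-c2^{jd})$. Changing one sample point changes $B_j$ by at most $C2^{jd}/n$, so $\operatorname{Var}B_j\to0$ for fixed $j$. By dominated convergence, $\sum_j2^{jk}\mathbb E|B_j-\mathbb EB_j|\to0$. This proves (T2).

For the other two properties, take rational $t_-<\min_Qw$ and $t_+>\max_Qw$. There is a coupling under which, with probability tending to one,

$$\Pi_{t_-}\cap(Q/h)\subset(X_n\cap Q)/h\subset\Pi_{t_+}.\tag{5}$$

To construct it, draw Poisson numbers of sample points with means $(1\pm\epsilon)n$, thin the smaller process, and add points to the larger one.

Monotonicity in $X$ and Proposition 1(I) now give (T3) for rational $\xi$. The functions of $\xi$ involved are convex and locally uniformly bounded, so (T3) extends to all $\xi$.

Finally, for $x,y\in[0,R]^d$, choose $o$ from a finite $\epsilon R$-net with $|o-x|\le\epsilon R$. By (3) and stationarity, uniformly in $x$ and $y$,

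$$T(x,y)\ge T(o,y)-T(o,x)\ge\mu|x-y|-2\mu\epsilon R-o_P(R).$$

Rescale this to $\Pi_{t_+}$ and use (5) to obtain (T4). □

Applying (T2) to a single leaf gives

$$\max\sigma=O(h^{k/(k+d)})\quad\text{for every }k.\tag{6}$$

### B.3. Compactness

Let $h\le\ell=\ell_n\to0$. Suppose that $\lambda_n\ge0$ and $e_1,\dots,e_n\ge0$ satisfy

$$f_n(z_j)-f_n(z_i)\le\ell\big\{e_i+\lambda_n|z_j-z_i|^p/\ell^p\big\}\quad\text{for all }i,j.\tag{7}$$

Put $\bar e_n=\frac1n\sum_ie_i$. Let $F_n(z)$ and $G_n(z)$ be the averages of $f_n(z_i)$ and $e_i$ over the sample points in $S(z)$. Averaging (7) and using (4), we get

$$F_n(z')-F_n(z)\le\ell\Big\{G_n(z)+\lambda_n\Big(\frac{|z'-z|+\sigma(z)+\sigma(z')}{\ell}\Big)^p\Big\},\qquad \mathbb E_{\mathbb P}[G_n]\le\frac{\bar e_n}{1-\eta}.\tag{8}$$

**Lemma 4.** *Assume (7), with $\lambda_n$ and $\bar e_n$ bounded.*

(I) *If $\mathbb E_{\mathbb P_n}[f_n]$ is bounded, a subsequence of $f_n$ converges.*

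(II) *If $f_n\to f$, then $F_n\to f$ in $L^1(\mathcal Z)$ and $f\in W^{1,q}$. For every vector field $v\in C_c^\infty((0,1)^d)$,*

$$\mathbb E_{\mathbb P}[\nabla f\cdot v]\le\liminf_n\Big\{\frac{\bar e_n}{1-\eta}+\lambda_n\big(\|v\|_{\mathbb P,p}+C_\eta h/\ell\big)^p\Big\},\tag{9}$$

*where $C_\eta$ does not depend on $v$ or on the sequence.*

*Proof.* By (8) and (T2),

$$\int_{\mathcal Z\cap(\mathcal Z-y)}|F_n(z+y)-F_n(z)|\,dz\le C(|y|+\ell)$$

when $|y|\le\ell$. Subdividing segments extends this to all $y$. Hence $F_n$ minus its mean is bounded in $L^1$. Also, averaging $F_n$ over the dyadic cubes of side $\delta$ changes it by at most $C(\delta+\ell)$ in $L^1$. So $F_n$ minus its mean is precompact in $L^1$.

Applying (7) within each leaf gives $\|f_n-F_n\|_{\mathbb P_n,1}\le C\ell$. For continuous $g$, (4) and (6) give

$$\|F_n-g\|_{\mathbb P_n,1}\le2\|F_n-g\|_{\mathbb P,1}+o(1).$$

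Consequently, the mean of $F_n$ is bounded when $\mathbb E_{\mathbb P_n}[f_n]$ is, and $F_n\to f$ in $L^1$ implies $f_n\to f$. This proves (I). By uniqueness of limits, it also proves the first claim of (II).

For large $n$, the map $\Phi_n(z)=z+\ell v(z)$ is a diffeomorphism of $\mathcal Z$ whose Jacobian tends to one uniformly. For smooth $\psi$ with $0\le\psi\le w$, a change of variables gives

$$\frac1\ell\int(F_n\circ\Phi_n-F_n)\,\psi\,dz\to-\int f\operatorname{div}(\psi v)\,dz.$$

By (8), (T2) and Minkowski's inequality, this limit is at most the right side of (9). Taking $\psi$ constant shows that $\nabla f\in L^q$, and hence $f\in W^{1,q}$. Letting $\psi\to w$ uniformly gives (9). □

### B.4. Homogenization

**Lemma 5.** *If $f_n\to f$, then $\liminf_n\mathcal E_n(f_n)\ge\mathcal E(f)$. For each $f\in W^{1,q}$ there are $u_n\to f$ with $\mathcal E_n(u_n)\to\mathcal E(f)$. If $f$ is continuous, one can arrange $\max_{X_n}|u_n-f|\to0$.*

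*Proof.* **Lower bound.** We may assume that $\mathcal E_n(f_n)$ is bounded and converges. Then (7) holds with $\ell=h$, $\lambda_n=1$ and $\bar e_n=\mathcal E_n(f_n)$, so $f\in W^{1,q}$ by Lemma 4.

On each dyadic cube $Q$ of side $\delta$, let $\xi_Q$ be the mean of $\nabla f$. Let $A_Q$ be the affine function with gradient $\xi_Q$ and the same mean as $f$. Poincaré's inequality gives

$$\sum_Q\int_Q|f-A_Q|\le C\delta\sum_Q\int_Q|\nabla f-\xi_Q|=:\delta\,\epsilon(\delta),\qquad\epsilon(\delta)\to0.$$

Let $B_n$ consist of the sample points $z$ with $|f_n(z)-A_Q(z)|>\operatorname{dist}(z,\partial Q)$, where $Q\ni z$. Separate the points within $\tau\delta$ of a cube boundary, and apply Markov's inequality to the others. This gives $\limsup_n\mathbb P_n(B_n)\le C\tau+C\epsilon(\delta)/\tau$ for all $\tau>0$. Hence $\limsup_n\mathbb P_n(B_n)\le C\sqrt{\epsilon(\delta)}$.

Next we count the sample points within distance $rh$ of $B_n$, using leaves with $\eta=1/2$. By (4) and (T2), the leaves of diameter greater than $Mh$ contain at most $Cn/M$ points in total. Every other leaf contains at most $CM^d$ points, and a ball of radius $rh$ meets at most $(2r+2)^d$ leaves. The count is therefore at most $Cn/M+C_rM^d\#B_n$.

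Discard the interactions between different cubes. Apply Lemma 2(II) and (T3) to the cubes with $|\xi_Q|\le L$. We obtain

$$\liminf_n\mathcal E_n(f_n)\ge\sum_{|\xi_Q|\le L}|Q|\,H_{\min_Qw}(|\xi_Q|)-C_L\big(M^{-1}+M^d\sqrt{\epsilon(\delta)}\big).$$

Let $\delta\to0$, using Lebesgue differentiation and Fatou's lemma. Then let $M\to\infty$, and finally $L\to\infty$.

**Upper bound.** First let $f$ be continuous and piecewise affine on a finite triangulation. Apply Lemma 2(I) to $f(h\,\cdot)/h$ and the cubes $Q/h$, where $Q$ ranges over the dyadic cubes of side $\delta$ on which $f$ is affine. By (T1) and (T3), we get $u_n$ with $\max_{X_n}|u_n-f|\le\delta$ and

$$\limsup_n\mathcal E_n(u_n)\le\sum_Q|Q|\,H_{\max_Qw}\big(|\nabla f|_Q|\big)+C\,\mathbb P\Big(\mathcal Z\setminus\bigcup Q\Big).$$

The right side tends to $\mathcal E(f)$ as $\delta\to0$.

Since $H_t(s)\le c_pts^q$, the functional $\mathcal E$ is continuous on $W^{1,q}$. A general $f$ is a $W^{1,q}$ limit of piecewise affine functions $g_k$, which can be taken to converge uniformly if $f$ is continuous. Choose $k=k(n)\to\infty$ and $\delta=\delta(n)\to0$ slowly enough. In particular, require $\|g_k-g_j\|_{\mathbb P_n,1}\le\|g_k-g_j\|_{\mathbb P,1}+1/k$ for $j\le k$. The resulting sequence converges to $f$ and has the required energy. □

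**Lemma 6.** *If $\lambda>\mathcal U_0(f)$, there are $u_n$ with $\max_{X_n}|u_n-f|\to0$ and $\mathcal E_n(u_n/\lambda)=0$.*

*Proof.* Put $D_n=D_n^{\mathcal Z}$ and $u_n(y)=\min_{x\in X_n}\{f(x)+\lambda D_n(x,y)\}$. Then $u_n\le f$ and $u_n(y)-u_n(x)\le\lambda h^{1-p}|y-x|^p$, so $\mathcal E_n(u_n/\lambda)=0$. It remains to show that, uniformly on $X_n$,

$$f(y)-f(x)\le\lambda D_n(x,y)+o(1).\tag{10}$$

Choose $\lambda'\in(\mathcal U_0(f),\lambda)$ and a small $\delta>0$. By uniform continuity of $w$, there are finitely many rational boxes $Q$ on which $|\nabla f|\le\lambda'\mu(\max_Qw)^{-\beta}$, such that every closed ball of radius $2\delta$ in $\mathcal Z$ lies in one of them. For large $n$, (T4) gives

$$f(y)-f(x)\le\lambda D_n^Q(x,y)\quad\text{for }x,y\in X_n\cap Q\text{ with }|x-y|\ge\delta.$$

Now take any path from $x$ to $y$. If it has a step longer than $\delta$, its normalized cost is at least $h^{1-p}\delta^p$, which tends to infinity. Otherwise, cut it each time it first reaches distance $\delta$ from the preceding cut. Every completed piece stays in one box, and the last piece has endpoints within $\delta$ of each other. Summing over the pieces proves (10) with error $\delta\operatorname{Lip}(f)$. Since $\delta$ is arbitrary, the lemma follows. □

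### B.5. Properties of $H$

*Proof of Proposition 1(II).* Take $w\equiv1$ and $f(z)=s\,\mathbf e\cdot z$, so that $\mathcal E(f)=H(s)$. If $s<\mu$, Lemma 6 with $\lambda=1$ and Lemma 5 give $H(s)=0$. By continuity, $H(\mu)=0$.

Conversely, suppose $H(s)=0$. Fix $s'>\mu$, and choose $t<1$ with $t^{-\beta}\mu<s'$. For an integer $L$, put $\kappa=L^{1/(2p)}$. Call $y\in\mathbb R^d$ *open* if $\Pi_t\cap B(y,K)$ contains a path with distinct vertices and cost at most $s'L$ that starts within $\kappa$ of $y$ and ends within $\kappa$ of $y+L\mathbf e$. By (3), we can choose $K=K(L)$ so that the probability $\gamma_L$ of not being open tends to zero as $L\to\infty$.

Fix $L$, and let $N_n=\{z\in\mathcal Z:z/h\text{ is not open}\}$. Then $\mathbb E|N_n|=\gamma_L$. By Markov's inequality and (5), for each large $n$ there is a realization in which $X_n$ is typical, $\Pi_t\cap(\mathcal Z/h)\subset X_n/h$, and $|N_n|\le2\gamma_L$.

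Along these realizations, Lemma 5 gives $f_n\to f$ satisfying (7) with $\ell=h$, $\lambda_n=1$ and $\bar e_n\to0$. Take $\eta=1/2$ and a probability density $\psi\in C_c^\infty((0,1)^d)$. For $z\in\operatorname{supp}\psi$, write $z^k=z+kh\mathbf e$.

If $z\notin N_n$, sum (7) from a sample point in $S(z)$, along the rescaled path, to a sample point in $S(z^L)$. Averaging over the two endpoints gives

$$\frac{F_n(z^L)-F_n(z)}h\le s'L+G_n(z)+\sum_{|z_i-z|\le Kh}e_i+\Big(\kappa+\frac{\sigma(z)}h\Big)^p+\Big(\kappa+\frac{\sigma(z^L)}h\Big)^p.$$

The sum over $i$ has integral at most $CK^d\bar e_n$, which tends to zero. If $z\in N_n$, use (8) $L$ times instead:

$$\frac{F_n(z^L)-F_n(z)}h\le\sum_{k<L}\Big\{G_n(z^k)+\Big(1+\frac{\sigma(z^k)+\sigma(z^{k+1})}h\Big)^p\Big\}.$$

By (T2) and the Cauchy–Schwarz inequality, the integral of this bound over $N_n\cap\operatorname{supp}\psi$ is at most $CL(\bar e_n+\sqrt{\gamma_L})$.

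Integrate both bounds against $\psi/L$. Since $F_n\to f$ in $L^1$, the left side tends to $-\int f\,\partial_1\psi=s$. Thus

$$s\le s'+CL^{-1/2}+C\sqrt{\gamma_L},$$

with $C$ independent of $L$. Letting $L\to\infty$ and $s'\downarrow\mu$ gives $s\le\mu$. □

*Proof of Proposition 1(III).* Testing the cell problem with the affine function and using the Mecke formula gives

$$H(s)\le\mathbb E\max_{y\in\Pi\cup\{0\}}(s\,\mathbf e\cdot y-|y|^p)<c_ps^q.$$

The inequality is strict because the unique maximizer over $\mathbb R^d$ is nonzero and almost surely not in $\Pi$.

For the lower bound, take $w\equiv1$ and $f(z)=s\,\mathbf e\cdot z$. Apply (9) to the sequence from Lemma 5, and let $v\to b\,\mathbf e$ in $L^p$. This gives $sb\le H(s)/(1-\eta)+(b+C_\eta)^p$ for all $b\ge0$. For large $s$, optimizing over $b$ yields $H(s)\ge(1-\eta)(c_ps^q-C_\eta s)$. Let $s\to\infty$ and then $\eta\to0$. □

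*Proof of Example 2.* List the points of $\Pi$ in increasing order as $(x_i)$. The $p$-th moment of a sum of $k$ gaps is $L_k$. Choosing $y=x_{i+k}$ in the summand at $x_i$ and telescoping gives $H(s)\ge ks-L_k$.

For the converse, define $u$ on $\Pi$ by

$$u(x_{j+1})-u(x_j)=(x_{j+1}-x_{j-k})^p-(x_j-x_{j-k})^p.$$

Its asymptotic slope is $\alpha_k=L_{k+1}-L_k$. The function $x\mapsto|x_{j+1}-x|^p-|x_j-x|^p$ is decreasing, so $u(x_j)-|x_j-x_i|^p$ is maximal at $j=i+k$. The ergodic theorem and Lemma 2(II) give

$$H(\alpha_k)\le k\alpha_k-L_k=(k+1)\alpha_k-L_{k+1}.$$

Convexity of $H$, together with $H(0)=0$ and $\alpha_k\to\infty$, finishes the proof. □

### B.6. Proofs for Section 3.3

*Proof of Theorem 1.* Take $\ell=\rho_n$ if $a=\infty$, and $\ell=h$ otherwise. A minimizer in (1) provides $\lambda_n$ and $e_i$ satisfying (7), with

$$\frac{\mathcal R_n(\rho_n;f_n)}{s_n}\ge\frac{\underline{\mathcal R}_n(\rho_n;f_n)}{s_n}=\begin{cases}\lambda_n+\bar e_n,&a=\infty,\\ (\lambda_na_n^p+\bar e_n)/a_n,&0<a<\infty,\\ \lambda_n+\bar e_n/a_n^p,&a=0.\end{cases}\tag{11}$$

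If the left side is bounded, so are $\lambda_n$ and $\bar e_n$. Lemma 4 then proves (I).

For (II), pass to a subsequence that realizes a finite lower limit, with $\lambda_n\to\lambda_0$ and $\bar e_n\to e_0$.

If $a=\infty$, then $h/\ell\to0$. Take the supremum in (9) over $\|v\|_{\mathbb P,p}\le1$ and let $\eta\to0$. This gives $\mathcal U_\infty(f)\le\lambda_0+e_0$.

If $a<\infty$, fix $\lambda>\lambda_0$. For large $n$, (7) implies $\lambda\mathcal E_n(f_n/\lambda)\le\bar e_n$. Hence $\lambda\mathcal E(f/\lambda)\le e_0$ by Lemma 5. When $a>0$, letting $\lambda\downarrow\lambda_0$ gives $a\,\mathcal U_a(f)\le\lambda_0a^p+e_0$. When $a=0$, (11) forces $e_0=0$. Proposition 1(II) then gives $w^\beta|\nabla f|\le\lambda\mu$ almost everywhere, so $\mathcal U_0(f)\le\lambda_0$. In every case (II) follows from (11).

For (III), first let $a=\infty$ and $f\in C^1(\mathcal Z)$. For every $\epsilon>0$,

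$$f(z')-f(z)\le(|\nabla f(z)|+\epsilon)|z'-z|+C_\epsilon|z'-z|^p.$$

Hölder's inequality and (T1) show that the constant sequence $f_n=f$ works. General $f$ follows by density and the diagonal argument of Lemma 5.

If $0<a<\infty$, apply Lemma 5 to $f/\lambda$. Extend the resulting sample values, multiplied by $\lambda$, using Lemma 1 with $\Lambda=\lambda h^{1-p}$. By (2), the upper limit of $\mathcal R_n/s_n$ is at most $\lambda\{a^p+\mathcal E(f/\lambda)\}/a$. If $a=0$, Lemmas 6 and 1 give $\mathcal R_n/s_n\le\lambda$ for any $\lambda>\mathcal U_0(f)$. In both cases, optimize over $\lambda$ along a diagonal sequence. Since $\Lambda\to\infty$, Lemma 1 gives uniform convergence when $f$ is continuous.

For the last assertion, note that

$$\inf_{\lambda>0}\lambda\{a^p+c_p(N/\lambda)^q\}=aN,$$

and that the infimum is attained when $N>0$. Proposition 1(III) therefore gives $\mathcal U_a(f)<\mathcal U_\infty(f)$. It also gives $H_{w(z)}(s)\ge(1-\epsilon)c_pw(z)s^q-C_\epsilon$. If $\nabla f$ vanishes outside a set of small volume $\delta$, it follows that

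$$\mathcal U_a(f)\ge(1-C_\epsilon\delta/a^p)^{1/p}(1-\epsilon)^{1/q}\,\mathcal U_\infty(f).$$

So the supremum of the ratio is one. □

*Proof of Proposition 2.* (I) Put $K_n=\operatorname{Lip}(\nabla f_n)$. Take a smooth compactly supported field $v$ with $\|v\|_{\mathbb P,p}<1$. Choose $\chi\in C_c((0,1)^d)$ with $\chi\ge0$, $\chi>|v|$ on $\operatorname{supp}v$, and $\|\chi\|_{\mathbb P,p}<1$.

For large $n$, it is feasible to move each $z_i$ a distance $\rho_n\chi(z_i)$ in the direction of $\nabla f_n(z_i)$. Hence

$$\mathcal R_n(\rho_n;f_n)/\rho_n\ge\mathbb E_{\mathbb P_n}[\chi|\nabla f_n|]-CK_n\rho_n.$$

By (6), $\chi(z_i)\ge|v(z)|$ whenever $z_i\in S(z)$ and $n$ is large. Thus (4) and (T2) give

$$\mathbb E_{\mathbb P_n}[\chi|\nabla f_n|]\ge(1-\eta)\,\mathbb E_{\mathbb P}[|v||\nabla f_n|]-CK_nh.$$

Both error terms tend to zero. For smooth $\psi$ with $0\le\psi\le w$, the last expectation is at least $-\int f_n\operatorname{div}(\psi v)$. Pass to the limit, and conclude as in Lemma 4 by varying $\psi$, $v$ and $\eta$.

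(II) We use Wells's extension theorem ([23]; see [4, Theorem 3.4]) with zero gradients. It states that values satisfying $|u(x)-u(y)|\le\frac K4|x-y|^2$ extend to a function on $\mathbb R^d$ whose gradient is $K$-Lipschitz and vanishes at the given points.

Apply it to the values from Lemma 6, with $K=4\lambda/h$. The extension satisfies $|f_n(z)-f_n(z_i)|\le2\lambda h^{-1}|z-z_i|^2$. This gives $\mathcal R_n\le2\lambda s_n$. It also gives uniform convergence, because $\max\sigma^2/h\to0$ by (6). □

## Appendix C: Proofs for Section 4

*Proof of Corollary 1.* The Wasserstein ball is convex and weakly compact. By separation, it contains $(1+tg_n)\mathbb P_n$ if and only if $t\,\mathbb E_{\mathbb P_n}[fg_n]\le\mathcal R_n(\rho_n;f)$ for all $f\in C(\mathcal Z)$. The admissible $t\ge0$ therefore form the interval $[0,t_n^*]$, where

$$t_n^*=\inf\{\mathcal R_n(\rho_n;f):\ \mathbb E_{\mathbb P_n}[fg_n]=1,\ \mathbb E_{\mathbb P_n}[f]=0\}.$$

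Theorem 1(III), after centering and rescaling, gives the upper bound on $t_n^*/s_n$. Parts (I) and (II), applied to near-minimizers, give the lower bound and the attainment of the limiting minimum.

For $a\in\{0,\infty\}$, the limit equals $1/N_a$, where

$$N_a=\sup\{\mathbb E_{\mathbb P}[fg]:\mathcal U_a(f)\le1\}\in(0,\infty).$$

Kantorovich–Rubinstein duality gives $N_0=\mu W_1^F(g_+\mathbb P,g_-\mathbb P)$.

Choose $\rho_n=ct_n$ in the first regime, and $\rho_n^p=ct_nn^{-\beta}$ in the second. Then $a=\infty$ and $a=0$ respectively, and $s_n=ct_n$ in both cases. The reweighted sample is eventually inside the ball if $c>N_a$, and eventually outside it if $c<N_a$. This proves both formulas. □

*Proof of Corollary 2.* A minimizer exists, since Lemma 1 reduces the problem to a continuous coercive one in the sample values. By Hoeffding's inequality and separability, almost surely $\frac1n\sum_i\varepsilon_i\phi(z_i)\to0$ for all $\phi\in C(\mathcal Z)$. The noise is bounded, so also $\frac1n\sum_i\varepsilon_if_n(z_i)\to0$ whenever $f_n\to f$.

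Comparison with $f=0$ and Theorem 1(I) show that $\hat f_n$ is precompact. Subtract $\frac1n\sum_i\varepsilon_i^2$ from the objective. The square is an increasing limit of Lipschitz functions. Together with Theorem 1(II), this shows that along any subsequence converging to $f$, the lower limit of the objective is at least

$$J(f)=\|f-g\|_{\mathbb P,2}^2+\gamma\,\mathcal U_a(f).$$

By Theorem 1(III), the upper limit of the minimal values is at most the infimum of $J$ over continuous functions. This equals $\inf J$. For $a>0$, use smooth approximation in $L^2\cap W^{1,q}$; for $a=0$, every $f$ with $J(f)<\infty$ is Lipschitz. Hence every limit point minimizes $J$. Strict convexity of $J$ gives uniqueness. □
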